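# Linearization of set-valued derivatives and the Kadets distance, with application to Newton's method for generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Adly, Ngai and Nguyen solve generalized equations by a Newton-type scheme built on a positively homogeneous set-valued derivative. Their semi-local theorem requires a certain ratio, the regularity modulus of the derivative times its error, to be less than one. We ask whether a linear operator could always serve instead when this ratio is small. For mappings with bounded values between real Banach spaces, we prove three results. The infimum of the ratio between two given spaces is equivalent, with absolute constants, to a one-sided Kadets distance. For a fixed range space, some positive threshold on the ratio guarantees a linear substitute for all domain spaces if and only if the range space is injective. From $\ell_p$ to $\ell_q$, with $1<p,q<\infty$ and the usual norms, the infimum is equivalent to $|p-q|/(p+q-2)$. In particular, the semi-local theorem applies to some inclusions between spaces that admit no linear surjection.

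**Keywords** Generalized equation · Metric regularity · Newton's method · Set-valued derivative · Kadets distance · Injective Banach space

## 1 Introduction

Metric regularity is a standard hypothesis in the convergence analysis of Newton-type methods for the generalized equation

$$0\in\Phi(x):=f(x)+F(x), \tag{1}$$

where $f:X\to Y$ is a smooth map between Banach spaces and $F:X\rightrightarrows Y$ has a closed graph. The prototype is the theorem of Graves [11]. There, $\Phi$ differs from a surjective linear operator $A$ by a map whose Lipschitz constant is less than the rate of surjection of $A$, and an iteration based on $A$ produces a solution. Set-valued perturbations were treated by Ioffe [13].

Ioffe [12] also proposed positively homogeneous multifunctions as substitutes for linear derivatives, and Pang [19] extended them to set-valued mappings. Gaydu and Geoffroy [9] built a Newton iteration on one such derivative. Adly, Ngai and Nguyen [2] let the derivative $H(x)$ vary with the point and studied the scheme

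$$0\in f(x_k)+Df(x_k)(x_{k+1}-x_k)+H(x_k)(x_{k+1}-x_k)+F(x_k). \tag{2}$$

Their semi-local result [2, Theorem 3] involves the regularity modulus $\tau$ of the derivative, the error $\rho$ of the approximation, and a bound $\omega$ for the sets $H(z)(u)+H(z')(-u)$ with $\|u\|\le1$. Its main requirement is that the *ratio* $\theta=\tau(\rho+\omega)$ be less than one.

A small $\omega$ makes the derivative almost single-valued and almost odd. Moreover, the derivatives in all the examples of [2] have linear selections. This raises a question: *if the ratio is small enough, is there always a linear operator that satisfies the condition of Graves?* If so, the set-valued derivative would be only a convenience in that regime.

We answer this question for mappings with bounded values. Let $\nu(X,Y)$ be the infimum of the ratios attained by such mappings from $X$ to $Y$.

- Theorem 1 shows that $\frac12\gamma(X,Y)\le\nu(X,Y)\le100\,\gamma(X,Y)$, where $\gamma$ is a one-sided version of the Kadets distance. The derivative is always close to a linear operator, but that operator takes its values in a space larger than $Y$.
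- Theorem 2 shows that, for a fixed $Y$ and arbitrary $X$, the answer to the question is positive exactly when $Y$ is injective.
- Theorem 3 shows that for all $1<p,q<\infty$,
$$\frac1{320}\,\frac{|p-q|}{p+q-2}\le\nu(\ell_p,\ell_q)\le200\,\frac{|p-q|}{p+q-2}.$$

The answer is negative even for $X=Y=\ell_2$ (Example 2). For single-valued maps between separable reflexive spaces it is positive (Proposition 1), so in these spaces the obstruction is a set-valued one.

To our knowledge, the question has not been considered before. Pang [20] characterizes the derivatives of a given mapping, mainly in finite dimensions. Other Newton-type methods with set-valued approximations appear in [1, 3], and the recent semi-local theorem of Roubal [22] concerns the finite-dimensional semismooth* method of [10].

The closest earlier work is in Banach space theory. Kadets [14] introduced the distance $d_K$ and proved that $d_K(\ell_p,\ell_2)\to0$ as $p\to2$. Kalton and Ostrovskii [15, Theorem 2.3 and Proposition 3.3] described $d_K$ through almost additive homogeneous maps. That description, together with the theory of twisted sums [5, 16], suggested Theorems 1 and 2. The estimates given in [15], the lower one being due to Ostrovskii [18], are

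$$\tfrac12\big|2^{1/p}-2^{1/q}\big|\le d_K(\ell_p,\ell_q)\le2\,\frac{\sin(\pi|1/p-1/q|/2)}{\sin(\pi(1/p+1/q)/2)}. \tag{3}$$

The two sides of (3) have different orders when both exponents approach $1$ or both approach $\infty$. Our lower estimate matches the right-hand side, up to an absolute constant, in the whole range. It also holds for operators of arbitrary norm and kernel in place of isometric embeddings, as the application to (2) requires.

Section 2 compares $\nu$ with $\gamma$. Section 3 deals with linearization, and Section 4 with the spaces $\ell_p$. Section 5 contains examples.

## 2 Newton Models and the Kadets Distance

All Banach spaces are real and nonzero. We write $\bar{\mathbb B}_X$ for the closed unit ball of $X$, $\mathbb S_X$ for its unit sphere, and $\mathcal L(X,Y)$ for the bounded linear operators. The notation $E\supset Y$ means that $Y$ is isometrically a subspace of the Banach space $E$.

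As in [2], $\mathcal{PH}(X,Y)$ consists of the mappings $\Psi:X\rightrightarrows Y$ whose graph $\mathrm{Gr}\,\Psi$ is a cone, and $|\Psi|^+=\sup\{\|v\|:v\in\Psi(\bar{\mathbb B}_X)\}$. Such a mapping is *metrically regular with modulus $\tau$* if

$$d\big(u,\Psi^{-1}(y)\big)\le\tau\,d\big(y,\Psi(u)\big)\quad\text{for all }(u,y)\in X\times Y.$$

By homogeneity, it suffices to have this near $(0,0)$.

We regard $Y$ as a subspace of $E_Y:=\ell_\infty(\mathbb S_{Y^*})$ in the canonical way. A bounded map $\xi:\mathbb S_{Y^*}\to X^*$ defines $T_\xi\in\mathcal L(X,E_Y)$ by $(T_\xi u)(y^*)=\langle\xi(y^*),u\rangle$, and

$$\|T_\xi u-v\|=\sup_{\|y^*\|=1}\big|\langle\xi(y^*),u\rangle-\langle y^*,v\rangle\big|,\qquad u\in X,\ v\in Y. \tag{4}$$

The next definition isolates the local content of the hypotheses of [2, Theorem 3].

**Definition 1** Let $\Phi:X\rightrightarrows Y$ have a closed graph, and nonempty bounded values on an open convex neighborhood $\Omega$ of $\bar x$. A *Newton model* for $\Phi$ at $\bar x$ is a map $H:\Omega\to\mathcal{PH}(X,Y)$, with constants $\tau>0$ and $\rho,\omega\ge0$, such that for all $z,z'\in\Omega$ and $u\in X$:

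- (M1) $\Phi(z')\subset\Phi(z)+H(z)(z'-z)+\rho\|z'-z\|\bar{\mathbb B}_Y$;
- (M2) $H(z)(u)+H(z')(-u)\subset\omega\|u\|\bar{\mathbb B}_Y$;
- (M3) $\Psi:=H(\bar x)$ is metrically regular with modulus $\tau$, and $|\Psi|^+<\infty$.

We put $K=\rho+\omega$ and call $\theta=\tau K$ the *ratio* of the model. The model is *exact* if $\Omega=X$, $\rho=0$, and $H\equiv\Psi$ with $\mathrm{Gr}\,\Psi$ closed. Finally, $\nu(X,Y)$ is the infimum of the ratios of all Newton models of mappings from $X$ to $Y$.

Some restriction on the values is necessary, since (M1) carries no information when $\Phi\equiv Y$. By (M1) and homogeneity, all the sets $H(z)(u)$ are nonempty.

**Remark 1** Suppose that the hypotheses of [2, Theorem 3] hold at a starting point $x$, and that $F$ has nonempty bounded values near $x$. In the notation of that theorem, take a ball of radius $\eta\le\min\{r,\varepsilon_0/6\}$ about $x$. On this ball, $z\mapsto Df(z)+H(z)$ satisfies (M1) for $f+F$ with the constant $\rho_0+L\eta$, and (M2) with the constant $\omega(\varepsilon_0)/\varepsilon_0+2L\eta$. It also satisfies (M3). Its ratio is therefore at most $\tau K_0$, which does not exceed the convergence factor obtained in [2].

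Conversely, let $\Psi$ be an exact model for $\Phi$ with ratio $\theta<1$. Then all hypotheses of that theorem hold for $F=\Phi$, every constant $f$ and every starting point. Indeed, hypothesis (iii) is automatic for constant $H$. For the others, choose $s$ and $\varepsilon_0$ large, then $r>\varepsilon_0/(1-\theta)$, and finally $L,\lambda,\rho_0$ small. The resulting convergence factor is arbitrarily close to $\theta$.

Our lower bounds hold for all Newton models, and all our examples have exact models. The lower bounds concern the factor guaranteed by the hypotheses; an individual sequence may converge faster.

**Definition 2** Let $E\supset Y$ and $\varepsilon>0$. An operator $T\in\mathcal L(X,E)$ is *$\varepsilon$-admissible* if

- (T1) for every $u\in X$ there is $v\in Y$ with $\|Tu-v\|\le\varepsilon\|u\|$;
- (T2) for every $y\in Y$ there is $u\in X$ with $\|u\|\le\|y\|$ and $\|Tu-y\|\le\varepsilon\|y\|$.

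We denote by $\gamma(X,Y)$ the infimum of those $\varepsilon$ for which such $E$ and $T$ exist.

The Kadets distance $d_K(X,Y)$ is the infimum of the Hausdorff distances between $\bar{\mathbb B}_X$ and $\bar{\mathbb B}_Y$ over all linear isometric embeddings of $X$ and $Y$ into a common Banach space. Hence $\gamma(X,Y)\le d_K(X,Y)\le1$. If $\mathcal L(X,Y)$ contains a surjection, the open mapping theorem gives $\gamma(X,Y)=0$.

**Theorem 1** (the best ratio between two spaces) *For all Banach spaces $X$ and $Y$,*
$$\tfrac12\gamma(X,Y)\le\nu(X,Y)\le100\,\gamma(X,Y).$$

The proof rests on two lemmas. The first uses Clarke subgradients to test a derivative, as is done for scalar functions in [12, 19].

**Lemma 1** *Every Newton model satisfies*

$$\Phi(z)+v\subset\Phi(z+u)+K\|u\|\bar{\mathbb B}_Y\quad\text{whenever } z,z+u\in\Omega,\ v\in\Psi(u). \tag{5}$$

*Moreover, there is $T\in\mathcal L(X,E_Y)$ such that*

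$$\|Tu-v\|\le2K\|u\|\quad\text{for all }(u,v)\in\mathrm{Gr}\,\Psi. \tag{6}$$

*Proof* By (M1), $\Phi(z)\subset\Phi(z+u)+H(z+u)(-u)+\rho\|u\|\bar{\mathbb B}_Y$. Adding $v$ and using (M2) gives (5).

Fix $y^*\in\mathbb S_{Y^*}$ and put $\varphi(z)=\sup\{\langle y^*,y\rangle:y\in\Phi(z)\}$. This function is finite on $\Omega$, and (5) gives

$$\varphi(z+u)-\varphi(z)\ge\langle y^*,v\rangle-K\|u\|,\qquad v\in\Psi(u). \tag{7}$$

Thus $\varphi$ is Lipschitz with constant $|\Psi|^++K$. It has a Clarke subgradient $\xi(y^*)$ at $\bar x$, whose norm is at most this constant [6, Proposition 2.1.2]. For $v\in\Psi(u)$, inequality (7) yields

$$-\langle\xi(y^*),u\rangle\le\limsup_{z\to\bar x,\ t\searrow0}\frac{\varphi(z-tu)-\varphi(z)}t\le-\langle y^*,v\rangle+K\|u\|.$$

Apply this also to $-u$ and some $w\in\Psi(-u)$. Since $\|v+w\|\le\omega\|u\|$, we get

$$\langle\xi(y^*),u\rangle\le-\langle y^*,w\rangle+K\|u\|\le\langle y^*,v\rangle+2K\|u\|.$$

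By (4), the operator $T=T_\xi$ satisfies (6). □

**Lemma 2** *Let $T$ be $\varepsilon$-admissible with $\varepsilon\le1/50$, and define*

$$\Phi_T(x)=\{y\in Y:\|y-Tx\|\le3\varepsilon\|x\|\},\qquad\Psi_T(u)=\{v\in Y:\|v-Tu\|\le9\varepsilon\|u\|\}.$$

*Then $\Psi_T$ is an exact Newton model for $\Phi_T$, with $\tau=4/3$, $\omega=18\varepsilon$ and ratio $24\varepsilon$.*

*Proof* Both graphs are closed cones. The values are bounded and convex, and they are nonempty by (T1). Condition (M2) with $\omega=18\varepsilon$ and the bound $|\Psi_T|^+\le\|T\|+9\varepsilon$ are immediate.

We first prove an error bound of Robinson's type [21]. Let $a>\varepsilon$, $x\in X$, $y\in Y$ and $R=\|y-Tx\|$. We claim that there is $y'\in Y$ with

$$\|y'-Tx\|\le a\|x\|,\qquad\|y'-y\|\le\frac{a+\varepsilon}{a-\varepsilon}\max\{R-a\|x\|,0\}. \tag{8}$$

We may assume that $R>a\|x\|$. Choose $c\in Y$ with $\|c-Tx\|\le\varepsilon\|x\|$, and set

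$$t=\frac{R-a\|x\|}{R-\varepsilon\|x\|}\in(0,1],\qquad y'=(1-t)y+tc.$$

Convexity of the norm gives the first inequality in (8). The second follows from $\|y'-y\|\le t(R+\varepsilon\|x\|)$ and $\frac{R+\varepsilon\|x\|}{R-\varepsilon\|x\|}\le\frac{a+\varepsilon}{a-\varepsilon}$.

To check (M1), let $y\in\Phi_T(z+u)$ and choose $v\in Y$ with $\|v-Tu\|\le\varepsilon\|u\|$. Then

$$\|y-v-Tz\|\le3\varepsilon\|z\|+4\varepsilon\|u\|.$$

By (8) with $a=3\varepsilon$, there is $y'\in\Phi_T(z)$ such that $\|y-v-y'\|\le8\varepsilon\|u\|$. Hence $y-y'\in\Psi_T(u)$, as required.

To check metric regularity, let $(x_0,y_0)\in\mathrm{Gr}\,\Psi_T$ and $w\in Y$. Apply (T2) to $w-y_0$, and let $x_1=x_0+u$ for the resulting $u$. Then $\|x_1-x_0\|\le\|w-y_0\|$ and

$$\|w-Tx_1\|\le9\varepsilon\|x_0\|+\varepsilon\|w-y_0\|\le9\varepsilon\|x_1\|+10\varepsilon\|w-y_0\|.$$

By (8) with $a=9\varepsilon$, there is $y_1\in\Psi_T(x_1)$ such that

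$$\|w-y_1\|\le\tfrac{25}2\varepsilon\|w-y_0\|\le\tfrac14\|w-y_0\|.$$

Repeating this gives $(x_k,y_k)\in\mathrm{Gr}\,\Psi_T$ with $\|x_{k+1}-x_k\|\le\|w-y_k\|\le4^{-k}\|w-y_0\|$. The limit $x^*$ of $(x_k)$ satisfies $w\in\Psi_T(x^*)$ and $\|x^*-x_0\|\le\frac43\|w-y_0\|$. Taking the infimum over $y_0\in\Psi_T(x_0)$ proves (M3). □

*Proof of Theorem 1* Consider a Newton model and let $\tau'>\tau$. Since $0\in\Psi(0)$, metric regularity gives the following property:

$$\text{every }y\in Y\text{ belongs to }\Psi(u)\text{ for some }u\text{ with }\|u\|\le\tau'\|y\|. \tag{9}$$

Let $T$ be given by Lemma 1. By (6) and (9), $\tau'T$ is $\varepsilon$-admissible for every $\varepsilon>2\tau'K$. Letting $\tau'\searrow\tau$, we obtain $\gamma(X,Y)\le2\theta$.

If $\gamma(X,Y)<1/50$, then Lemma 2 gives $\nu(X,Y)\le24\gamma(X,Y)$. Otherwise, observe that $x\mapsto\|x\|\bar{\mathbb B}_Y$ is an exact model for itself with $\tau=1$ and $\omega=2$. Hence $\nu(X,Y)\le2\le100\gamma(X,Y)$. □

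## 3 Linearization of the Set-Valued Derivative

For $A\in\mathcal L(X,Y)$, put $\operatorname{sur}A=\inf\{\|A^*y^*\|:\|y^*\|=1\}$. Thus $A$ is metrically regular with modulus $\tau$ exactly when $\operatorname{sur}A\ge1/\tau$. For $G:X\rightrightarrows Y$, let $\operatorname{lip}(G;\bar x)$ be the infimum of all $\mu\ge0$ such that $G(z')\subset G(z)+\mu\|z'-z\|\bar{\mathbb B}_Y$ for $z,z'$ near $\bar x$.

**Definition 3** A mapping $\Phi$ is *linearizable* at $\bar x$ if there is $A\in\mathcal L(X,Y)$ with
$$\operatorname{lip}(\Phi-A;\bar x)<\operatorname{sur}A.$$

This is the condition of Graves. For $\Phi$ as in Definition 1, it holds if and only if $\Phi$ has a Newton model at $\bar x$ of ratio less than one in which $H(\bar x)$ is a linear operator. One direction follows by taking $H\equiv A$, and the other from (5).

Recall that $Y$ is *injective* if it is complemented in every Banach space $W\supset Y$. Finite-dimensional spaces and $\ell_\infty$ are injective, whereas no infinite-dimensional separable space is [17, Section 2.f].

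**Theorem 2** (range spaces that allow linearization) *The following are equivalent for a Banach space $Y$.*

(i) *There is $\theta_0>0$ such that, for every Banach space $X$, every mapping $\Phi:X\rightrightarrows Y$ with a Newton model of ratio less than $\theta_0$ at a point is linearizable at that point.*

(ii) *$Y$ is injective.*

*More precisely, let $Y$ be an uncomplemented subspace of $W$ and let $\theta>0$. Then there are a space $X$, obtained by giving $W$ an equivalent norm, and a convex-valued mapping $\Phi:X\rightrightarrows Y$ that has an exact model of ratio less than $\theta$ and is not linearizable at $0$.*

We use the following elementary facts.

**Lemma 3** *Let $A\in\mathcal L(X,Y)$.*

(a) *Suppose that a Newton model for $\Phi$ at $\bar x$ satisfies $\|Au-v\|\le cK\|u\|$ for all $(u,v)\in\mathrm{Gr}\,\Psi$, where $c\ge0$. If $(1+2c)\theta<1$, then $\Phi$ is linearizable at $\bar x$.*

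(b) *For the mapping of Lemma 2, $\|v-Au\|\le\operatorname{lip}(\Phi_T-A;0)\,\|u\|$ whenever $v\in\Phi_T(u)$.*

*Proof* (a) By (5), $\operatorname{lip}(\Phi-A;\bar x)\le(1+c)K$. For unit vectors $y^*$ and $y$, choose $u$ as in (9). Then

$$\tau'\|A^*y^*\|\ge\langle y^*,Au\rangle\ge\langle y^*,y\rangle-cK\tau'.$$

Hence $\operatorname{sur}A\ge1/\tau-cK>(1+c)K$.

(b) This follows from $\Phi_T(0)=\{0\}$ and homogeneity. □

*Proof of Theorem 2* Suppose that $Y$ is injective, and fix a projection $P$ of $E_Y$ onto $Y$. Given a Newton model, take $T$ from Lemma 1 and set $A=PT$. For $v\in\Psi(u)$ we have

$$\|Au-v\|=\|P(Tu-v)\|\le2\|P\|K\|u\|.$$

By Lemma 3(a), statement (i) holds with $\theta_0=1/(1+4\|P\|)$.

It remains to prove the last assertion, which contains the implication from (i) to (ii).

**Step 1: Construction of the mapping.** Take $0<\varepsilon\le1/50$ with $24\varepsilon<\theta$. Let $X$ be the space $W$ with the equivalent norm

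$$\|w\|_X=\max\{\|w\|,\ 2\varepsilon^{-1}d(w,Y)\}.$$

Here and below, unmarked norms and distances are those of $W$. This way of stretching a quotient is in the spirit of Douady's construction [7].

Every $w\in W$ can be written as

$$w=y+z,\qquad y\in Y,\quad\|z\|\le2d(w,Y)\le\varepsilon\|w\|_X. \tag{10}$$

Thus the identity $T:X\to W$ satisfies (T1). It satisfies (T2) because the two norms agree on $Y$. By Lemma 2, $\Phi_T$ has an exact model of ratio $24\varepsilon$.

Suppose, for a contradiction, that $\mu:=\operatorname{lip}(\Phi_T-A;0)<\operatorname{sur}A$ for some $A\in\mathcal L(X,Y)$. Choose $\eta>0$ with $\mu+\eta<\operatorname{sur}A$.

**Step 2: A path of surjections.** Let $y^*\in\mathbb S_{Y^*}$. There is $w$ with $\|w\|_X=1$ and $\langle y^*,Aw\rangle\ge\mu+\eta$. Decompose it as in (10), so that $\|y\|\le2$.

We have $y\in\Phi_T(w)$. By Lemma 3(b), $\|Aw-y\|\le\mu$, and hence $\langle y^*,y\rangle\ge\eta$.

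Since $d(z,Y)=d(w,Y)$, we also have $\|z\|_X\le1$ and $\|z\|\le\varepsilon\|z\|_X$. The latter inequality gives $0\in\Phi_T(z)$. By Lemma 3(b) again, $\|Az\|\le\mu$, and hence $\langle y^*,Ay\rangle\ge\eta$.

The same vector $y$ occurs in both conclusions. Therefore the operators $S_t=(1-t)I_Y+tA|_Y$ on $Y$ satisfy

$$\|S_t^*y^*\|\ge\eta/2\qquad\text{for all }t\in[0,1],\ y^*\in\mathbb S_{Y^*}. \tag{11}$$

**Step 3: A projection onto $Y$.** If $S_t^*$ is invertible, its inverse has norm at most $2/\eta$ by (11). Then $S_{t'}^*$ is invertible whenever $|t'-t|\,\|S_1-S_0\|<\eta/2$. Starting from $S_0=I_Y$, we reach $t=1$ in finitely many steps. Thus $S_1^*$ is invertible, and so is $S_1=A|_Y$. It follows that $S_1^{-1}A$ is a bounded projection of $W$ onto $Y$, a contradiction. □

**Corollary 1** (separable spaces) *Let $Y$ be separable and infinite-dimensional. Statement (i) of Theorem 2, restricted to separable spaces $X$, holds if and only if $Y$ is isomorphic to $c_0$.*

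*Proof* If the restricted statement holds, the last assertion of Theorem 2 shows that $Y$ is complemented in every separable superspace. By Zippin's theorem [24], an infinite-dimensional separable space with this property is isomorphic to $c_0$.

Conversely, let $Y$ be isomorphic to $c_0$. Sobczyk's theorem [23] provides projections onto $Y$ from all separable superspaces, with norms bounded by a constant depending only on $Y$. Repeat the first paragraph of the preceding proof, replacing $E_Y$ by the closed span of $Y\cup T(X)$. □

The next result explains why this obstruction does not appear in the usual examples.

**Proposition 1** *Let $\Phi$ have a Newton model of ratio $\theta<1/3$ at $\bar x$. Then $\Phi$ is linearizable at $\bar x$ in each of the following cases:*

(a) *$\Psi$ has a linear selection;*

(b) *$\Phi$ is single-valued on $\Omega$, $X$ is separable and $Y$ is reflexive.*

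*Proof* We apply Lemma 3(a) with $c=1$. In case (a), a linear selection $A$ is bounded because $|\Psi|^+<\infty$. Since $-Au\in\Psi(-u)$, condition (M2) gives $\|v-Au\|\le\omega\|u\|$ for $v\in\Psi(u)$.

In case (b), inclusion (5) reads $\|\Phi(z+u)-\Phi(z)-v\|\le K\|u\|$, so $\Phi$ is Lipschitz on $\Omega$. A Lipschitz map from an open subset of a separable space into a reflexive space has a point of Gâteaux differentiability [4, Theorem 6.42]. Its derivative $A$ at such a point satisfies $\|Au-v\|\le K\|u\|$ for $v\in\Psi(u)$. □

## 4 The Best Ratio Between $\ell_p$ and $\ell_q$

In this section $1<p,q<\infty$, the spaces carry their usual norms, and

$$\delta=\frac{|p-q|}{p+q-2}\in[0,1).$$

We write $r$ and $s$ for the exponents conjugate to $p$ and $q$, so that $\ell_p^*=\ell_r$ and $\ell_q^*=\ell_s$.

**Theorem 3** (sharp order for sequence spaces) *For all $1<p,q<\infty$,*

$$\frac\delta{160}\le\gamma(\ell_p,\ell_q)\le d_K(\ell_p,\ell_q)\le2\delta\qquad\text{and}\qquad\frac\delta{320}\le\nu(\ell_p,\ell_q)\le200\,\delta.$$

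The difficulty in the lower bound is that Definition 2 gives no control of $\|T\|$, and $T$ need not be one-to-one. We pass to the dual spaces and study the set of all asymptotic values of a nonlinear adjoint of $T$. Only the boundedness of this set will be used, not the size of its upper bound.

In the next two lemmas, $T:\ell_p\to E\supset\ell_q$ is $\varepsilon$-admissible with $\varepsilon<1$. We denote by $P_N$ the projection onto the first $N$ coordinates, with $P_0=0$.

**Lemma 4** *There is a positively homogeneous map $\xi:\ell_s\to\ell_r$ with the following properties.*

(a) *$(1-\varepsilon)\|y\|\le\|\xi(y)\|\le\|T\|\,\|y\|$.*

(b) *For all finite families, $\big\|\xi\big(\sum y_i\big)-\sum\xi(y_i)\big\|\le\varepsilon\big(\|\sum y_i\|+\sum\|y_i\|\big)$.*

(c) *For every $N$ there is $N'$ such that $\|P_N\xi(y)\|\le2\varepsilon\|y\|$ whenever $P_{N'}y=0$.*

*Proof* For each unit vector $y\in\ell_s$, choose an extension $\hat y\in E^*$ of norm one and set $\xi(y)=T^*\hat y$. Extend $\xi$ by positive homogeneity. The upper bound in (a) is clear, and the lower bound follows from (T2).

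By (T1), for every $u\in\ell_p$ there is $h(u)\in\ell_q$ such that

$$|\langle\xi(y),u\rangle-\langle y,h(u)\rangle|\le\varepsilon\|y\|\,\|u\|\qquad\text{for all }y\in\ell_s. \tag{12}$$

Since $\langle y,h(u)\rangle$ is linear in $y$, this gives (b).

If (c) fails, there are unit vectors $y_n$ with $P_ny_n=0$ and $\|P_N\xi(y_n)\|>2\varepsilon$. Along a subsequence, $P_N\xi(y_n)$ converges to some $w=P_Nw$. For each $u$ we have $\langle y_n,h(u)\rangle\to0$. Hence (12) gives $|\langle w,u\rangle|\le\varepsilon\|u\|$ for all $u=P_Nu$. Thus $\|w\|\le\varepsilon$, a contradiction. □

A *normalized block sequence* is a sequence of finitely supported unit vectors with successive supports. Let $\mathcal S$ be the set of all limits $\lim_n\|\xi(y_n)\|$ along normalized block sequences in $\ell_s$. By Lemma 4(a), $\mathcal S$ is a nonempty subset of $[1-\varepsilon,\|T\|]$. Put

$$\alpha=\frac1q-\frac1p=\frac1r-\frac1s,\qquad\beta=\min\Big\{\frac1q,\frac1r\Big\}.$$

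Note that $\alpha\le\beta$ and $0<\beta<1$.

**Lemma 5** *For every $a\in\mathcal S$ and every integer $m\ge1$, there is $a'\in\mathcal S$ such that*
$$|a'-m^\alpha a|\le13\,\varepsilon\,m^\beta.$$

*Proof* Let $(y_n)$ be a normalized block sequence with $\|\xi(y_n)\|\to a$. After passing to a subsequence, we can find $0=N_0<N_1<\cdots$ such that

$$\|P_{N_{n-1}}\xi(y)\|\le2\varepsilon\|y\|\quad\text{for all }y\in\operatorname{span}\{y_i:i\ge n\}, \tag{13}$$

$$\|(I-P_{N_n})\xi(y_i+\dots+y_n)\|\le\varepsilon\quad\text{for }1\le i\le n. \tag{14}$$

Indeed, once $N_{n-1}$ is fixed, Lemma 4(c) gives (13) if $y_n$ is chosen far enough along the sequence. Condition (14) then involves finitely many vectors of $\ell_r$, so it holds for large $N_n$.

Put $Q_n=P_{N_n}-P_{N_{n-1}}$ and $w_n=Q_n\xi(y_n)$. The vectors $w_n$ have disjoint supports, and $\|w_n-\xi(y_n)\|\le3\varepsilon$. For $l\ge0$, consider

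$$z=y_{l+1}+\dots+y_{l+m},\qquad w=w_{l+1}+\dots+w_{l+m}.$$

Then $\|z\|=m^{1/s}\ge1$. We estimate $\xi(z)-w$ in two ways.

First, Lemma 4(b) gives

$$\|\xi(z)-w\|\le2\varepsilon m+3\varepsilon m=5\varepsilon m^{1/q}\|z\|. \tag{15}$$

Second, fix $n$ with $l<n\le l+m$. Write $z=z'+y_n+z''$, where $z'$ collects the terms before $y_n$ and $z''$ those after it. By Lemma 4(b),

$$\|\xi(z)-\xi(z')-\xi(y_n)-\xi(z'')\|\le4\varepsilon\|z\|.$$

We have $\|Q_n\xi(z')\|\le\varepsilon$ by (14), and $\|Q_n\xi(z'')\|\le2\varepsilon\|z\|$ by (13). Hence $\|Q_n(\xi(z)-w)\|\le7\varepsilon\|z\|$. By (13) and (14), the part of $\xi(z)$ outside these $m$ groups of coordinates has norm at most $3\varepsilon\|z\|$. Summing in $\ell_r$, we obtain

$$\|\xi(z)-w\|\le(7m^{1/r}+3)\varepsilon\|z\|\le10\varepsilon m^{1/r}\|z\|. \tag{16}$$

Together, (15) and (16) give $\|\xi(z)-w\|\le10\varepsilon m^\beta\|z\|$. Disjointness of the $w_n$ gives

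$$\big|\|w\|-m^{1/r}a\big|\le(3\varepsilon+o(1))m^{1/r}\qquad\text{as }l\to\infty.$$

Dividing by $\|z\|$ and using $\alpha\le\beta$, we find

$$\big|\|\xi(z/\|z\|)\|-m^\alpha a\big|\le13\varepsilon m^\beta+o(1).$$

For $l=0,m,2m,\dots$, the vectors $z/\|z\|$ form a normalized block sequence. Any cluster point $a'$ of the numbers $\|\xi(z/\|z\|)\|$ has the required property. □

*Proof of Theorem 3* The bounds for $\nu$ follow from those for $\gamma$ by Theorem 1. We may assume that $p\ne q$.

**Step 1: The lower bound.** Let $T$ be $\varepsilon$-admissible. We show that $\varepsilon\ge\delta/160$, so we may assume that $\varepsilon<1$.

If $\alpha>0$, Lemma 5 gives $m^\alpha a\le\sup\mathcal S+13\varepsilon m^\beta$ for all $a\in\mathcal S$. Hence

$$(m^\alpha-1)\sup\mathcal S\le13\varepsilon m^\beta.$$

If $\alpha<0$, it gives $\inf\mathcal S\le m^\alpha a+13\varepsilon m^\beta$ for all $a\in\mathcal S$. Hence

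$$(1-m^\alpha)\inf\mathcal S\le13\varepsilon m^\beta.$$

In both cases,

$$(1-\varepsilon)\big(1-m^{-|\alpha|}\big)\le13\varepsilon m^\beta\qquad\text{for all }m\ge1. \tag{17}$$

Take $m=\lceil e^{1/\beta}\rceil$. Then $m^\beta\le e+1<4$ and $m^{-|\alpha|}\le e^{-|\alpha|/\beta}$. Furthermore,

$$\frac{|\alpha|}\beta=\frac{|p-q|}{\min\{p,(p-1)q\}}\ge\frac\delta2.$$

Indeed, $p\le p+q-2$ if $q\ge2$, and $(p-1)q\le2(p+q-2)$ if $q\le2$. Since $1-e^{-\delta/2}\ge\delta/3$, inequality (17) gives $(1-\varepsilon)\delta\le156\varepsilon$. Therefore $\delta\le157\varepsilon$.

**Step 2: The upper bound.** Its order is already contained in (3). We give a direct proof with the classical Mazur maps, since we need the explicit operator later.

For unit vectors $u\in\ell_p$ and $y\in\ell_s$, put $a_j=|u_j|^p$ and $b_j=|y_j|^s$, and define

$$h(u)_j=\operatorname{sgn}(u_j)\,a_j^{1/q},\qquad\xi(y)_j=\operatorname{sgn}(y_j)\,b_j^{1/r}. \tag{18}$$

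These are bijections $\mathbb S_{\ell_p}\to\mathbb S_{\ell_q}$ and $\mathbb S_{\ell_s}\to\mathbb S_{\ell_r}$. In particular, $T_\xi$ is an isometric embedding.

We have $x^{-c}\log x\le1/(ec)$ for $x\ge1$ and $c>0$. Treating the cases $a\ge b$ and $a\le b$ separately, we deduce that

$$a^tb^{1-t}\,|\log(a/b)|\le\frac a{e(1-t)}+\frac b{et}\qquad(a,b>0,\ 0<t<1).$$

The left-hand side is the absolute value of the derivative of $a^tb^{1-t}$ with respect to $t$. Since $\sum a_j=\sum b_j=1$, it follows that

$$\begin{aligned}|\langle y,h(u)\rangle-\langle\xi(y),u\rangle|&\le\sum_j\big|a_j^{1/q}b_j^{1-1/q}-a_j^{1/p}b_j^{1-1/p}\big|\\&\le\frac1e\left|\int_{1/p}^{1/q}\frac{dt}{t(1-t)}\right|=\frac1e\left|\log\frac{p-1}{q-1}\right|=:\varepsilon_{p,q}.\end{aligned}$$

By (4), $\|T_\xi u-h(u)\|\le\varepsilon_{p,q}$. Thus $T_\xi$ is $\varepsilon_{p,q}$-admissible and $d_K(\ell_p,\ell_q)\le\varepsilon_{p,q}$. If $\delta\le1/2$, then $\varepsilon_{p,q}=\frac2e\operatorname{artanh}\delta\le\delta$. Otherwise $d_K(\ell_p,\ell_q)\le1\le2\delta$. □

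**Corollary 2** (Newton's method without linear surjections) *Suppose that $0<\delta\le1/50$. Then some mapping $\Phi:\ell_p\rightrightarrows\ell_q$ has an exact Newton model of ratio at most $24\delta$. For every $b\in\ell_q$ and every starting point, scheme (2) generates a sequence converging R-linearly to a solution of $b\in\Phi(x)$. Nevertheless, no mapping from $\ell_p$ to $\ell_q$ is linearizable at any point.*

*Proof* The first two assertions follow from Step 2, Lemma 2 and [2, Theorem 3], which applies by Remark 1. Since $\gamma(\ell_p,\ell_q)>0$, no $A\in\mathcal L(\ell_p,\ell_q)$ is surjective, as is of course well known. Thus $\operatorname{sur}A=0$ for every $A$. □

## 5 Three Illustrative Examples

**Example 1** (an explicit inclusion) Take $p=2$, $q=2.03$ and $\varepsilon=0.011>\varepsilon_{p,q}$. Let $T=T_\xi$, with $\xi$ given by (18). Then

$$\Phi_T(x)=\big\{v\in\ell_q:\ |\langle y,v\rangle-\langle\xi(y),x\rangle|\le0.033\|x\|\ \text{ for all }y\in\mathbb S_{\ell_s}\big\}$$

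has the exact model $\Psi_T$, of ratio $0.264$. By Proposition 1 and Corollary 2, no single-valued map between these spaces has a model of that ratio. Nor can that ratio be attained by a derivative with a linear selection.

For the inclusion $0\in\Phi_T(x)$, every sequence generated by (2) converges. Indeed, since $T$ is an isometry, the relation $0\in\Phi_T(x_k)+\Psi_T(x_{k+1}-x_k)$ implies

$$\|x_{k+1}\|\le3\varepsilon\|x_k\|+9\varepsilon\|x_{k+1}-x_k\|.$$

Hence $\|x_{k+1}\|\le\frac{12\varepsilon}{1-9\varepsilon}\|x_k\|\le0.15\|x_k\|$.

**Example 2** (Hilbert space) The domain in Theorem 2 carries a specially chosen norm. We now show that *for $X=Y=\ell_2$ with the usual norm, there are mappings with exact models of arbitrarily small ratio that are not linearizable at $0$.* The logarithmic twist below comes from complex interpolation and the construction of Kalton and Peck [16]; see also [8].

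Regard complex $\ell_2$ as a real Hilbert space, with $\langle u,y\rangle=\operatorname{Re}\sum u_j\bar y_j$. Take an integer $n$ so large that $\varepsilon:=2\pi/\log n\le1/50$. On the unit sphere, define the bijections

$$h(u)_j=u_j|u_j|^{i\varepsilon},\qquad\xi(y)_j=y_j|y_j|^{-i\varepsilon},$$

leaving zero coordinates equal to zero. Since $ab|\log(a/b)|\le(a^2+b^2)/2$ for $a,b>0$, we have

$$|\langle h(u),y\rangle-\langle u,\xi(y)\rangle|\le\varepsilon\sum_{u_jy_j\ne0}|u_j||y_j|\,\Big|\log\frac{|u_j|}{|y_j|}\Big|\le\varepsilon.$$

Thus $T=T_\xi$ is $\varepsilon$-admissible, and $\Phi_T$ has an exact model of ratio $24\varepsilon$.

Suppose that $\mu:=\operatorname{lip}(\Phi_T-A;0)<\operatorname{sur}A$ for a bounded real-linear operator $A$. For unit vectors $u$ and $y$, the vector $h(u)+\varepsilon y$ belongs to $\Phi_T(u)$. Lemma 3(b) gives

$$\mu\ge\langle h(u)+\varepsilon y-Au,y\rangle\ge\langle u,\xi(y)-A^*y\rangle.$$

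Therefore $\|\xi(y)-A^*y\|\le\mu<\|A^*y\|$. It follows that $\langle A^*y,\xi(y)\rangle>0$ for every unit vector $y$.

On the $2n$ vectors $e_j$ and $ie_j$ with $j\le n$, we have $\xi(y)=y$. On the vectors $(2n)^{-1/2}\sum_{j\le n}(\pm1\pm i)e_j$, we have $\xi(y)=n^{i\varepsilon/2}y=-y$. The quadratic form $\langle A^*y,y\rangle$ is thus positive on the first family and negative on the second. But a real quadratic form has the same average over these two families, a contradiction.

**Example 3** (dependence on the norm) The lower bound of Theorem 3 does not survive renorming. In fact, *for every $1<q<\infty$ and $0<\varepsilon\le1/50$, there is a space $X$ isomorphic to $\ell_2$ with $\nu(X,\ell_q)\le24\varepsilon$.*

Put $\kappa(t)=e^{(1/q-1/2)t}$. Since $\kappa(t)/\cosh(t/2)\to0$ as $|t|\to\infty$, there is a smooth compactly supported real function $\phi$ with

$$|\phi(t)-\kappa(t)|\le\tfrac\varepsilon2\cosh(t/2)\qquad\text{for all }t\in\mathbb R.$$

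Write $\phi(t)=\int e^{i\lambda t}g(\lambda)\,d\lambda$ with $g\in L_1(\mathbb R)$. Let $W=L_2(|g|\,d\lambda;\ell_2(\mathbb C))$, viewed as a real Hilbert space, and put $C=\|g\|_1^{1/2}$.

For unit vectors $v\in\ell_q$ and $y\in\ell_s$, put $a_j=|v_j|^q$ and $b_j=|y_j|^s$. Define $u_v\in W$ and $T:W\to E_{\ell_q}$ by

$$u_v(\lambda)_j=\operatorname{sgn}(v_j)\,a_j^{1/2+i\lambda},\qquad(Tu)(y)=\operatorname{Re}\int\sum_ju(\lambda)_j\operatorname{sgn}(y_j)\,b_j^{1/2-i\lambda}\,g(\lambda)\,d\lambda.$$

Then $\|u_v\|=C$, and $\|T\|\le C$ by the Cauchy–Schwarz inequality. Moreover,

$$|(Tu_v)(y)-\langle y,v\rangle|\le\sum_{a_jb_j\ne0}\sqrt{a_jb_j}\,\big|(\phi-\kappa)\big(\log(a_j/b_j)\big)\big|\le\frac\varepsilon2\sum_j\frac{a_j+b_j}2=\frac\varepsilon2.$$

Let $X$ be $W$ with the equivalent norm

$$\|u\|_X=\max\{\|u\|/C,\ 2\varepsilon^{-1}d(Tu,\ell_q)\}.$$

Condition (T1) holds by the definition of this norm. Condition (T2) holds because $\|u_v\|_X\le1$ and $\|Tu_v-v\|\le\varepsilon/2$. Lemma 2 proves the assertion.

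We have not optimized the constants in Theorems 1 and 3, and our estimates do not determine exactly which pairs of spaces satisfy $\nu(X,Y)<1$. In particular, we do not know whether this inequality holds for every pair $(\ell_p,\ell_q)$ with $1<p,q<\infty$. Mappings with unbounded values would need a different argument in Lemma 1, because their support functions may be infinite.
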